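\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\nash}{\ensuremath{\mathsf{NASH}}}
\newcommand{\map}{\ensuremath{\mathsf{MP}}}
\newcommand{\ues}{\ensuremath{\mathsf{UES}}}
\newcommand{\av}{\ensuremath{\mathsf{AV}}}

\title{Approximately Fair Budget Division with Many Candidates\\ Cannot Avoid the Multiple-Districts Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approval-based budget division, a candidate may get a smaller share in a joint election than in each of its districts. Aziz, Lederer, Lu, Suzuki, and Vollen give approximately fair rules that exclude this paradox when the district outcomes rank the candidates identically down to the candidate in question. We show that this proviso cannot be dropped. If the number of candidates is unrestricted, every rule that never exhibits the paradox approximates average fair share and core only within a factor of $\Omega(n)$ for $n$ voters, which is tight. More precisely, no such rule guarantees $s<n$ voters with a commonly approved candidate a total utility above $\max\{0,2s-n\}+1$, while giving the whole budget to the approval winner already guarantees $\max\{0,2s-n\}$. These bounds need no further axioms. They persist if we only forbid, for any number of districts, that a share drops by some large factor. The proof uses Ramsey theory and a huge number of candidates. A second construction, of polynomial size and with two districts, yields a lower bound of $\Omega(m^{1/4})$ for $m$ candidates.
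\end{abstract}

\noindent\textbf{JEL Classification code:} D7

\section{Introduction}

Imagine a charity that lets its members vote on how to split its funds between projects. The ballots are collected by local chapters, and each chapter works out what the voting rule would do with its own ballots. A literacy project gets a third of the funds in every chapter. When all ballots are counted together, it gets nothing. Could a better rule have prevented this outcome and still have treated minorities fairly?

We study this question in approval-based budget division \citep{BMS05}, where voters report the candidates they approve and a \emph{distribution rule} splits one unit of a resource between the candidates. Two prominent fairness axioms for this model are \emph{average fair share (AFS)} and \emph{core} \citep{ABM20}. The former promises a group that forms a given fraction of the electorate, and agrees on some candidate, an average utility of at least that fraction. The outcome in our example is the divisible counterpart of the \emph{multiple-districts paradox} \citep{FB83}.

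\citet{ALLSV24} observe that the Nash product rule (\nash), which satisfies both fairness axioms, exhibits this paradox. They define \emph{strong population consistency (SPC)}, under which the share of each candidate in the union of two elections lies between its shares in the two parts, and show that it contradicts unanimity. They therefore turn to \emph{ranked population consistency (RPC)}, which imposes the same bounds only if the two outcomes order the candidates identically down to the candidate in question. Their maximum payment rule (\map) satisfies RPC and is a $2$-approximation to AFS.

This leaves room for a large improvement. The conflict with unanimity uses only the upper bound in SPC. That bound is debatable, since a compromise candidate may deserve to gain when electorates merge. The paradox concerns only the lower bound, which we call \emph{lower population consistency (LPC)}, and this condition is compatible with unanimity and even with efficiency. We thus ask how fair a rule can be if it satisfies LPC for all candidates and all elections.

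\paragraph{Contributions}
We answer this question up to constant factors when the number of candidates is unrestricted (see Table~\ref{tab}). Call a group \emph{cohesive} if its members approve a common candidate. Approval voting (\av), which gives everything to a most approved candidate, satisfies LPC and guarantees a cohesive group of $s$ out of $n$ voters a total utility of $\max\{0,2s-n\}$. Our main result (Theorem~\ref{thm:main}) is that no rule satisfying LPC beats this guarantee by more than $1$. In particular, half of the voters can agree on a candidate and still get an average utility of only about $\frac{2}{n}$.

It follows that the best approximation ratio to AFS and core under LPC is $\Theta(n)$. This order is attained by the uncoordinated equal shares rule (\ues), in which the voters do not coordinate at all.

The theorem assumes nothing else about the rule: no anonymity, neutrality, continuity, efficiency, or decomposability. It also excludes two natural relaxations of LPC for elections with many districts. A rule that beats our bound lets shares drop by arbitrarily large factors. Moreover, it does so in elections whose districts are identical up to renaming and all give the affected candidate the same rank.

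The proof needs an enormous number of candidates and districts, so we also give an elementary construction of polynomial size with two districts (Theorem~\ref{thm:two}). It shows that LPC forces a ratio of $\Omega(m^{1/4})$ on $m$ candidates. We do not know whether this is tight; our upper bound for AFS is $\sqrt m$.

\begin{table}[t]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & LPC & AFS ratio & Total utility guaranteed to $s$ cohesive voters\\
\midrule
\nash & no & $1$ & $\geq s^2/n$\\
\map & no & $2$ & $\geq s^2/(2n)$\\
\ues & yes & $\leq n$ & $\geq s/n$\\
\av & yes & $\infty$ & $\geq\max\{0,2s-n\}$\\
\midrule
every rule with LPC & yes & $\geq\lfloor n/2\rfloor^2/n$ & $\leq\max\{0,2s-n\}+1$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees for $n$ voters, $s<n$, and arbitrarily many candidates. The first three rows follow from \citet{ABM20} and \citet{ALLSV24}, except that \map{} fails LPC by Example~\ref{ex:mp}. The last row is our main result.}
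\label{tab}
\end{table}

\paragraph{Related Work}
The closest work is that of \citet{ALLSV24}, from which we take the model, SPC, RPC, and the approximate fairness axioms. Their lower bounds on fairness concern individual rules and the class of sequential payment rules. Their proof that SPC contradicts unanimity splits one four-voter profile in two ways. Our proofs develop this idea by splitting one profile in many ways.

Other limits in this model concern incentives or welfare. \citet{BBPS21} show that strategyproofness, efficiency, and minimal fairness are incompatible, \citet{ALV26} study approximate strategyproofness, and \citet{MPS20} bound the welfare of fair rules.

Population consistency goes back to \citet{Smi73} and \citet{You75}. It is central to the characterization of approval voting by \citet{Fis78}, and it conflicts with Condorcet consistency \citep{YL78}. For lotteries, portioning, and committees, it is usually imposed on entire outcomes \citep{BBS16,EGLST23,LS21}. In that form it is compatible with strong fairness axioms, as \nash{} shows. \citet{DFLLP25} use a candidate-wise version, reinforcement for winning parties, to characterize a party selection rule for parliamentary elections with thresholds. We know of no earlier bound on the fairness of all distribution rules that satisfy LPC.

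Our tools have a long history. Ramsey's theorem was used by \citet{Yao81} and \citet{NS95} to make an algorithm depend only on the order of names. We combine this technique with the theorem of \citet{GR71}. The two-district construction is built on an incidence structure of \citet{Wen91}.

\section{Model and Axioms}

We write $[t]=\{1,\dots,t\}$. Voters are named by positive integers. A \emph{profile} $\A$ on a finite set $C$ of $m$ candidates gives each voter $i$ in a finite non-empty set $N$ a non-empty ballot $A_i\subseteq C$, and we let $n=|N|$. The \emph{supporters} of a candidate are the voters who approve it. For voter-disjoint profiles on the same candidates, $\A+\A'$ is their union, and we call the parts \emph{districts}. Two profiles on $C$ are \emph{isomorphic} if one arises from the other by renaming the voters and permuting $C$.

A \emph{distribution} is a function $p\colon C\to[0,1]$ whose values sum to $1$. The utility of voter $i$ is $u_i(p)=\sum_{x\in A_i}p(x)$. The \emph{rank} of $x$ in $p$ is $1+|\{y\colon p(y)>p(x)\}|$. A \emph{distribution rule} $f$ maps every profile, on any number of candidates, to a distribution $f(\A)$, and $f(\A,x)$ is the share of $x$. Rules may depend on the names of voters and candidates in any way.

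\subsection{Population Consistency}

Our axiom is one of the two inequalities that make up SPC.

\begin{definition}[Lower population consistency (LPC)]
A rule $f$ satisfies \emph{LPC} if $f(\A+\A',x)\geq\min\{f(\A,x),f(\A',x)\}$ for all voter-disjoint profiles $\A,\A'$ and all candidates $x$.
\end{definition}

SPC additionally requires $f(\A+\A',x)\leq\max\{f(\A,x),f(\A',x)\}$. RPC requires both inequalities, but only if $f(\A)$ and $f(\A')$ place the same candidates weakly above $x$ and order them in the same way. We measure violations of LPC as follows.

\begin{definition}[$\beta$-paradox]
Let $\beta\geq1$. A \emph{$\beta$-paradox} of $f$ consists of pairwise voter-disjoint profiles $\A^1,\dots,\A^R$ and a candidate $x$ such that
\[
f(\A^j,x)>\beta\cdot f(\A^1+\dots+\A^R,x)\qquad\text{for all } j\in[R].
\]
\end{definition}

By induction on $R$, a rule satisfies LPC if and only if it has no $1$-paradox.

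\subsection{Fairness}

A non-empty group $S\subseteq N$ is \emph{cohesive} if $\bigcap_{i\in S}A_i\neq\emptyset$.

\begin{definition}[$\alpha$-AFS and $\alpha$-core]
Let $\alpha\geq1$. A distribution $p$ satisfies \emph{$\alpha$-AFS} if $\sum_{i\in S}u_i(p)\geq\frac{|S|^2}{\alpha n}$ for every cohesive group $S$. It satisfies \emph{$\alpha$-core} if there are no group $S$ and distribution $q$ with $\frac{|S|}{n}u_i(q)\geq\alpha u_i(p)$ for all $i\in S$, strictly for some $i\in S$.
\end{definition}

A rule satisfies one of these axioms on a class of profiles if its outcome does so for each profile in the class. We will use that every distribution satisfying $\alpha$-core satisfies $2\alpha$-AFS \citep[Proposition~2.10]{ALLSV24}.

\begin{definition}[Guarantee]
The \emph{guarantee} $U_f(n,s)$ of a rule $f$ is the infimum of $\sum_{i\in S}u_i(f(\A))$ over all profiles $\A$ with $n$ voters and any number of candidates, and all cohesive groups $S$ of size $s$.
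\end{definition}

Thus, $\alpha$-AFS on $n$-voter profiles implies $U_f(n,s)\geq\frac{s^2}{\alpha n}$.

\section{Analysis of Existing Rules}

We begin with two fair rules that fail LPC, followed by two rules that satisfy it and provide our upper bounds.

\subsection*{Nash product rule (\nash) and maximum payment rule (\map)}

\nash{} maximizes $\prod_{i\in N}u_i(p)$. \citet[Proposition~3.1]{ALLSV24} give two districts in which it assigns a candidate at least $0.6$, while the share in their union is about $0.558$.

\map{} repeatedly picks a candidate with the most remaining supporters, gives it $\frac1n$ for each of them, and removes these voters. Under this rule, a share can vanish entirely.

\begin{example}\label{ex:mp}
Consider the following two districts.
\begin{center}
\begin{tabular}{lllll}
$\A$: & $1$: $\{x,c\}$ & $1$: $\{x,d\}$ & $2$: $\{a,c\}$ & $2$: $\{a,d\}$\\
$\A'$: & $1$: $\{x,c\}$ & $1$: $\{x,d\}$ & $2$: $\{b,c\}$ & $2$: $\{b,d\}$
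\end{tabular}
\end{center}
In $\A$, \map{} gives $\frac23$ to $a$ and then $\frac13$ to $x$. In $\A'$, it gives $\frac23$ to $b$ and then $\frac13$ to $x$. In $\A+\A'$, candidates $c$ and $d$ have six supporters each and all others have four. Hence $c$ and $d$ get $\frac12$ each, and $x$ gets nothing.
\end{example}

\subsection*{Approval voting (\av)}

\av{} gives the whole budget to a candidate with the most supporters, breaking ties by a fixed order.

\begin{proposition}\label{prop:av}
\av{} satisfies LPC and $U_{\av}(n,s)\geq\max\{0,2s-n\}$.
\end{proposition}
\begin{proof}
A candidate that wins in two districts wins in their union, and LPC is trivial for all other candidates. If $s$ voters are cohesive, the winner has at least $s$ supporters, of whom at most $n-s$ lie outside the group.
\end{proof}

\subsection*{Uncoordinated equal shares rule (\ues)}

\ues{} gives each candidate $x$ the share $\sum_{i\colon x\in A_i}\frac{1}{n|A_i|}$. All claims below except the bound in terms of $m$ are noted by \citet{ALLSV24}.

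\begin{proposition}\label{prop:ues}
\ues{} satisfies LPC, $n$-core, and $\min\{n,\sqrt m\}$-AFS.
\end{proposition}
\begin{proof}
The outcome for a union is a convex combination of the district outcomes, which gives LPC. Every voter has utility at least $\frac1n$, which gives $n$-core and $n$-AFS.

Now let all voters in $S$ approve $x$, let $p$ be the outcome, and let $w=\sum_{i\in S}\mathbf 1_{A_i}/\sqrt{|A_i|}\in\mathbb R^C$. Applying the AM-GM inequality to the terms $(i,j)$ and $(j,i)$ yields
\[
n\sum_{i\in S}u_i(p)\geq\sum_{i,j\in S}\frac{|A_i\cap A_j|}{|A_j|}\geq\sum_{i,j\in S}\frac{|A_i\cap A_j|}{\sqrt{|A_i||A_j|}}=\|w\|_2^2\geq w(x)\cdot\frac{\|w\|_1}{\sqrt m}.
\]
Here $w(x)=\sum_{i\in S}|A_i|^{-1/2}$ and $\|w\|_1=\sum_{i\in S}|A_i|^{1/2}$. Their product is at least $|S|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{A Lower Bound for All Rules}

We now show that LPC leaves almost no room to improve on these two rules.

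\begin{theorem}\label{thm:main}
Let $1\leq s<n$ and let $f$ be a distribution rule with $U_f(n,s)>\max\{0,2s-n\}+1$. Then, for every $\beta\geq1$, the rule $f$ has a $\beta$-paradox for some candidate $x$ in which
\begin{enumerate}[label=(\arabic*),nosep]
\item every district has $n$ voters,
\item any two districts are isomorphic by a permutation of the candidates that fixes $x$, and
\item $x$ has the same rank in the outcomes of all districts.
\end{enumerate}
\end{theorem}

The idea is easiest to see for a rule that ignores names. Suppose that one election can be cut into districts in $K$ ways, that all districts look like the same profile, and that in the $r$-th way a candidate $x_r$ always occupies a given position in this profile. If $x_1,\dots,x_K$ are distinct, one of them gets at most $\frac1K$ in the whole election, so LPC limits the share of this position to $\frac1K$. In the districts of $x_r$, the other $K-1$ candidates have to appear as well. We arrange that they have one supporter fewer in a fixed cohesive group, and then limit their shares in the same way. Eventually, almost all of the budget lies on candidates of little use to the group.

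For general rules, we need two results from Ramsey theory. Ramsey's theorem states that, for all $k,c,t$, there is $L$ such that every $c$-coloring of the $k$-subsets of $[L]$ is constant on the $k$-subsets of some $t$-element set.

For the second result, let $\Sigma$ be a finite alphabet. A \emph{$D$-parameter word} is a word over $\Sigma\cup\{\lambda_1,\dots,\lambda_D\}$ in which every variable $\lambda_d$ occurs and the first occurrences come in the order $\lambda_1,\dots,\lambda_D$. If $W$ is an $M$-parameter word and $w$ is a $D$-parameter word of length $M$, let $W(w)$ arise from $W$ by replacing, for each $k\in[M]$, all occurrences of its $k$-th variable with the $k$-th symbol of $w$. This is again a $D$-parameter word.

\begin{theorem}[\citealp{GR71}]\label{thm:gr}
For every finite alphabet $\Sigma$ and all positive integers $c$ and $D\leq M$, there is $J$ with the following property. For every $c$-coloring of the $D$-parameter words of length $J$, there is an $M$-parameter word $W$ of length $J$ such that $W(w)$ has the same color for all $D$-parameter words $w$ of length $M$.
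\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=\min\{s,n-s\}$, $b=s-h=\max\{0,2s-n\}$, and $\varepsilon=U_f(n,s)-b-1>0$. In a profile with $n$ voters, the voter with the $a$-th smallest name has \emph{role} $a\in[n]$. Our cohesive group consists of the $s$ roles
\[
S=\{1,3,\dots,2h-1\}\cup\{2h+1,\dots,2h+b\}.
\]
The proof has five steps. The first describes the districts, the second removes the influence of names, and the last three assemble the joint election.

\medskip\noindent\textbf{Step 1: A list of supporter sets.}

Say that $T\subseteq[n]$ has \emph{level} $k\in[h]$ if
\begin{itemize}[nosep]
\item $T\cap S\cap[2k]$ consists of a single role $i$,
\item there is a role $o\in[2k]\setminus(S\cup T)$, and
\item $T\setminus[2k]=S\setminus[2k]$.
\end{itemize}
Such a set satisfies $|T\cap S|=s-k+1$, and $S$ itself has level $1$. If $T$ has level $k<h$, take the smallest such $o$, put $i'=2k+1\in T$ and $o'=2k+2\notin T$, and define
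\[
T^+=(T\setminus\{i'\})\cup\{o\},\qquad T^-=(T\setminus\{i\})\cup\{o'\}.
\]
Both sets have level $k+1$. This is shown by the roles $i$ and $o'$ for $T^+$, and by $i'$ and $o$ for $T^-$.

We build a list of sets, starting with the single entry $S$. For $k=1,\dots,h-1$ in turn, let $D_k$ be the number of entries of level $k$, put $t_k=\varepsilon/(nhD_k)$, and choose an integer $K_k>\beta/t_k$. For each entry $T$ of level $k$, insert $K_k$ copies of the pair $(T^+,T^-)$ directly before it and $K_k$ copies directly after it. Let $T_1,\dots,T_D$ be the final list.

An $n$-voter profile together with distinct candidates $c_1,\dots,c_D$ is a \emph{copy} of the list if the supporters of each $c_d$ are the voters with roles in $T_d$, and every other candidate has at most one supporter.

\smallskip\noindent\textbf{Claim 1.} \emph{In every copy, there is an entry $T_d$ of some level $k<h$ such that $f$ gives $c_d$ a share of at least $t_k$.}
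\smallskip

Suppose not. Then the candidates of level below $h$ together get at most $\sum_{k<h}D_kt_k<\varepsilon/n$. Every other candidate has at most $s-h+1=b+1$ supporters in $S$. So the total utility of $S$ is less than $\varepsilon+b+1=U_f(n,s)$. But $S$ is an entry of the list and thus cohesive, a contradiction. This proves the claim. As copies exist, it also shows that $h\geq2$.

The \emph{witness} of a copy is the pair consisting of the least index $d$ as in Claim~1 and the rank of $c_d$ in the outcome. This rank is at most $1/t_k$. Hence the number of possible witnesses has a finite bound that does not depend on the number of candidates.

\medskip\noindent\textbf{Step 2: Removing the influence of names.}

Call a linear order of $[n]$ \emph{admissible} if $[2k]$ and $\{2k-1,2k\}$ are intervals of it for all $k\in[h]$. Our alphabet $\Sigma$ is the set of admissible orders. It contains the natural order $\iota$. Let
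\[
\bar K=\max_{k<h}K_k,\qquad M=\bar K+(\bar K+1)\bar KD,\qquad Q=n\,2^{\bar K-1}\,2^{(n+1)\bar K}.
\]
Let $J$ be given by Theorem~\ref{thm:gr} for $\Sigma$, $D$, $M$, and one color per possible witness.

We use the candidate set $C=[J]\times[L]$, where $L$ is chosen below. Every voter will approve exactly one candidate $(j,\ell)$ in each \emph{column} $j\in[J]$, and we call $\ell$ her \emph{value} in this column. For a $D$-parameter word $\omega$ of length $J$, such an $n$-voter profile has \emph{shape} $\omega$ if each column $j$ satisfies the following.
\begin{enumerate}[label=(S\arabic*),nosep]
\item If $\omega_j=\sigma\in\Sigma$, the values are distinct and order the roles according to $\sigma$.
\item If $j$ is the first occurrence of $\lambda_d$, the roles in $T_d$ have a common value. The other roles have distinct larger values, which order them according to $\iota$.
\item If $j$ is a later occurrence of a variable, the values are distinct and order the roles according to $\iota$.
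\end{enumerate}
A profile of shape $\omega$ is a copy of the list, with $c_d$ the common candidate in (S2). It thus has a witness. Moreover, every ballot has size $J$. Any two profiles that have shapes are therefore isomorphic by a permutation that maps the candidate $c_d$ of one to the candidate $c_d$ of the other, for all $d$.

\smallskip\noindent\textbf{Claim 2.} \emph{For large $L$, there are sets $H_0,\dots,H_J\subseteq[L]$ of size $Q$ such that, among profiles with voter names in $H_0$ and values in $H_j$ in each column $j$, the witness of a profile of shape $\omega$ depends only on $\omega$.}
\smallskip

Given an $n(J+1)$-subset $X$ of $[L]$, cut it into consecutive sets $X_0,\dots,X_J$ of size $n$. For each $\omega$, there is exactly one profile of shape $\omega$ whose voter set is $X_0$ and whose values in each column $j$ form an initial segment of $X_j$. Color $X$ by the function that maps each $\omega$ to the witness of this profile. The number of colors is bounded independently of $L$.

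For large $L$, Ramsey's theorem gives a monochromatic set of size $(J+1)(Q+n)$. Cut it into $J+1$ consecutive sets of equal size and delete the $n$ largest elements of each to obtain $H_0,\dots,H_J$. Every profile as in the claim arises from a subset $X$ of the monochromatic set, since its values in each column can be padded with deleted elements. This proves the claim.

Claim~2 colors each word $\omega$ with a witness. Theorem~\ref{thm:gr} gives an $M$-parameter word $W$ such that all words $W(w)$ have the same witness $(d^*,\rho)$. Let $T=T_{d^*}$, let $k<h$ be its level, and let $i,o,i',o'$ be its roles from Step~1. Put $t=t_k$ and $K=K_k$.

We replace the last variables of $W$ by $\iota$ so that exactly $K+(K+1)KD$ variables remain, which preserves the property of $W$. We name the remaining variables, in order,
\[
\text{block }0,\quad\zeta_1,\quad\text{block }1,\quad\zeta_2,\quad\dots,\quad\zeta_K,\quad\text{block }K.
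\]
Here block $\kappa$ consists of the variables $\mu_{\kappa,r,d}$ for $(r,d)\in[K]\times[D]$ in lexicographic order.

\medskip\noindent\textbf{Step 3: A base population with $K$ districtings.}

The set $V$ of \emph{base voters} has $n2^{K-1}$ elements of two kinds:
\begin{itemize}[nosep]
\item pairs $(\xi,e)$ with $\xi\in\{0,1\}^K$ and $e\in\{0,1\}$, and
\item pairs $\langle a,\eta\rangle$ with $a\in[n]\setminus\{i,o,i',o'\}$ and $\eta\in\{0,1\}^{K-1}$.
\end{itemize}
For a \emph{direction} $r\in[K]$ and $\eta\in\{0,1\}^{K-1}$, let $\eta^0$ and $\eta^1$ arise from $\eta$ by inserting $0$ and $1$, respectively, at position $r$. The \emph{base district} $\Delta_{r,\eta}$ fills the roles as follows.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
role $a$ & $o$ & $i$ & $i'$ & $o'$ & any other $a$\\
\midrule
base voter $\Delta_{r,\eta}(a)$ & $(\eta^0,0)$ & $(\eta^1,0)$ & $(\eta^0,1)$ & $(\eta^1,1)$ & $\langle a,\eta\rangle$\\
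\bottomrule
\end{tabular}
\end{center}
The base districts of each direction partition $V$. For $r\in[K]$, let
\[
Z_r=\{(\xi,e)\in V\colon\xi_r\neq e\}\cup\{\langle a,\eta\rangle\in V\colon a\in T\}.
\]

\noindent\textbf{Claim 3.} \emph{In $\Delta_{r,\eta}$, the set of roles filled by members of $Z_r$ is $T$. For $r'\neq r$, the set of roles filled by members of $Z_{r'}$ is $T^+$ or $T^-$.}
\smallskip

Outside $\{i,o,i',o'\}$, all these sets agree with $T$. Among the four special roles, $Z_r$ contains the base voters in roles $i$ and $i'$. For $r'\neq r$, the four base voters have the same bit $\xi_{r'}$. If it is $1$, then $Z_{r'}$ contains those in roles $o$ and $i$, which gives $T^+$. If it is $0$, then $Z_{r'}$ contains those in roles $i'$ and $o'$, which gives $T^-$.

\smallskip\noindent\textbf{Claim 4.} \emph{For every $\sigma\in\Sigma$, there is a linear order $<_\sigma$ on $V$ that orders the roles of every base district according to $\sigma$.}
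\smallskip

Let $I$ be the $\sigma$-interval with endpoints $o$ and $i$, and let $I'=\{i',o'\}$. By admissibility, $I\subseteq[2k]$ and $I'$ is a $\sigma$-interval. Thus $I$, $I'$, and the remaining singletons partition $[n]$ into $\sigma$-intervals. All roles that a given base voter ever fills lie in one of these parts, and we first order the base voters by the $\sigma$-order of their parts.

Give $(\xi,e)$ the height $|\xi|$ and $\langle a,\eta\rangle$ the height $|\eta|+\frac12$, where $|\cdot|$ counts ones. Within the part $I$, order by increasing height if $o$ precedes $i$ in $\sigma$, and by decreasing height otherwise. Within $I'$, order by increasing height if $i'$ precedes $o'$, and by decreasing height otherwise. Break ties between $\langle a,\eta\rangle$ and $\langle a',\eta'\rangle$ with $a\neq a'$ according to $\sigma$, and the remaining ties arbitrarily.

In $\Delta_{r,\eta}$, the roles $o$ and $i'$ have height $|\eta|$, the roles $i$ and $o'$ have height $|\eta|+1$, and all others have height $|\eta|+\frac12$. So each part is ordered according to $\sigma$, which proves the claim.

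We next match the entries of the list with variables of $W$, separately for each base district $\Delta=\Delta_{r,\eta}$. There are $K$ copies of $(T^+,T^-)$ on either side of entry $d^*$. By Claim~3, we can hence fix indices $d_1<\dots<d_K$ with $d_r=d^*$ such that, for all $r'\in[K]$, the members of $Z_{r'}$ fill exactly the roles $T_{d_{r'}}$ in $\Delta$. We say that $\Delta$ \emph{uses} $\zeta_{r'}$ for the entry $d_{r'}$. For every other $d\in[D]$, it uses $\mu_{\kappa,r,d}$, where $\kappa=|\{r'\colon d_{r'}<d\}|$. The variables used for the entries $1,\dots,D$ are distinct and appear in increasing order.

\medskip\noindent\textbf{Step 4: The joint election.}

A candidate that is shared within a district of one direction must have at most one supporter in each district of another direction, unless it corresponds to a set $Z_r$. To arrange this, we replace each base voter by many voters.

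Let $G=\{0,\dots,2^{n+1}-1\}$, let $\oplus$ denote bitwise exclusive or, and let $g_a=2^{\lceil a/2\rceil}+(a\bmod 2)$ for $a\in[n]$. For $\gamma\in G$, the numbers $\gamma\oplus g_a$ are distinct and define an order $\sigma_\gamma$ of the roles. This order is admissible. Indeed, for each $\ell\in[h]$, the roles $2\ell-1$ and $2\ell$ receive consecutive integers. Moreover, $a\leq2\ell$ holds if and only if $\gamma\oplus g_a$ agrees with $\gamma$ in all bits of weight at least $2^{\ell+1}$, and this condition defines an interval of integers.

The voters of our election $\A$ are the pairs $(v,y)\in V\times G^K$. There are at most $Q$ of them. We sort them by $v$ according to $<_\iota$, with ties broken arbitrarily, and name them in this order by elements of $H_0$.

For every base district $\Delta_{r,\eta}$ and every $y\in G^K$, the \emph{district} $(r,\eta,y)$ consists of the $n$ voters $(\Delta_{r,\eta}(a),y^a)$ for $a\in[n]$, where
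\[
y^a_r=y_r\qquad\text{and}\qquad y^a_{r'}=y_{r'}\oplus g_a\quad\text{for }r'\neq r.
\]
For fixed $r$, these districts partition the voters: the first component of a voter determines $\eta$ and $a$, and the second then determines $y$. By Claim~4, the voter $(\Delta_{r,\eta}(a),y^a)$ has role $a$ in this district.

To define the ballots, we give voter $(v,y)$ a \emph{key} in each column $j$. The symbol $\bot$ precedes all base voters.
\begin{enumerate}[label=(K\arabic*)]
\item If $W_j=\sigma\in\Sigma$, the key is $v$. Keys are ordered by $<_\sigma$.
\item If $W_j=\zeta_r$, the key is $\bot$ if $j$ is the first occurrence of $\zeta_r$ and $v\in Z_r$. Otherwise, it is $v$. Keys are ordered by $<_\iota$.
\item If $W_j=\mu_{\kappa,r,d}$, let $\Delta$ be the base district of direction $r$ that contains $v$. The key is $(y_r,\bot)$ if $j$ is the first occurrence of $\mu_{\kappa,r,d}$, this variable is used by $\Delta$, and the role of $v$ in $\Delta$ lies in $T_d$. Otherwise, it is $(y_r,v)$. Keys are ordered lexicographically, with $<_\iota$ on the second component.
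\end{enumerate}
Column $j$ has at most $Q$ distinct keys. We turn them into values by a strictly increasing map into $H_j$. This defines $\A$. For $r\in[K]$, let $x_r$ be the candidate corresponding to the key $\bot$ in the first column with $W_j=\zeta_r$.

\medskip\noindent\textbf{Step 5: The paradox.}

\smallskip\noindent\textbf{Claim 5.} \emph{Every district $(r,\eta,y)$ has a shape of the form $W(w)$, and for this shape $c_{d^*}=x_r$.}
\smallskip

The voters of the district have distinct base voters. By Claim~4, every column with $W_j\in\Sigma$ therefore satisfies (S1). We define $w$ by substituting for the variables of $W$ in three cases.
\begin{itemize}
\item A variable that $\Delta_{r,\eta}$ uses for the entry $d$ is replaced by $\lambda_d$. It is some $\zeta_{r'}$ or some $\mu_{\kappa,r,d}$, and in the latter case all keys in the district have the same first component $y_r$. In its first column, exactly the roles in $T_d$ carry $\bot$, and the others are ordered by $<_\iota$. In its later columns, all roles are ordered by $<_\iota$. So (S2) and (S3) hold.
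\item A variable $\mu_{\kappa,r,d}$ that $\Delta_{r,\eta}$ does not use is replaced by $\iota$. In its columns, role $a$ has the key $(y_r,\Delta_{r,\eta}(a))$, so (S1) holds.
\item A variable $\mu_{\kappa,r',d}$ with $r'\neq r$ is replaced by $\sigma_{y_{r'}}$. In its columns, the key of role $a$ has first component $y_{r'}\oplus g_a$. These components are distinct and determine the order, so (S1) holds.
\end{itemize}
The used variables appear in increasing order, so $w$ is a $D$-parameter word in which each $\lambda_d$ occurs once. The first occurrence of $\lambda_d$ in $W(w)$ is thus the first column of the variable used for $d$. Hence the district has shape $W(w)$. Since $\zeta_r$ is used for $d^*$, we have $c_{d^*}=x_r$. This proves the claim.

By Claims~2 and~5 and the choice of $W$, every district has the witness $(d^*,\rho)$. So in every district of direction $r$, the candidate $x_r$ has rank $\rho$ and a share of at least $t$. By Step~2, these districts are isomorphic by permutations that fix $x_r$.

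Finally, $x_1,\dots,x_K$ are distinct, so $f(\A,x_r)\leq\frac1K<\frac t\beta$ for some $r$. The districts of this direction and the candidate $x_r$ form the required $\beta$-paradox.
\end{proof}

The theorem determines the best approximation ratios under LPC up to constant factors.

\begin{corollary}\label{cor}
Let $n\geq2$ and let $f$ satisfy LPC or, more generally, have no $\beta$-paradox for some $\beta\geq1$.
\begin{enumerate}[label=(\arabic*),nosep]
\item If $f$ satisfies $\alpha$-AFS on all $n$-voter profiles, then $\alpha\geq\lfloor n/2\rfloor^2/n$.
\item If $f$ satisfies $\alpha$-core on all $n$-voter profiles, then $\alpha\geq\lfloor n/2\rfloor^2/(2n)$.
\end{enumerate}
Hence, with an unrestricted number of candidates, the optimal ratio under LPC is $\Theta(n)$ for both axioms.
\end{corollary}
\begin{proof}
For $s=\lfloor n/2\rfloor$, Theorem~\ref{thm:main} gives $U_f(n,s)\leq1$, while $\alpha$-AFS gives $U_f(n,s)\geq\frac{s^2}{\alpha n}$. This proves~(1). Claim~(2) follows because $\alpha$-core implies $2\alpha$-AFS. The upper bounds are given by Proposition~\ref{prop:ues}.
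\end{proof}

\begin{remark}
Items (2) and (3) of Theorem~\ref{thm:main} show why RPC refers to the identities of the leading candidates. One could instead protect a candidate whenever all districts place the same \emph{number} of candidates above it. If this is required for any number of districts, the bounds of Corollary~\ref{cor} apply.
\end{remark}

\begin{remark}
The other half of SPC also forces a linear ratio, for a much simpler reason. Take $n$ ballots of size $\ell$ that pairwise intersect exactly in $x$, and name the candidates uniformly at random. In each one-voter district, the expected share of $x$ is at most $\frac1\ell$. So for some naming, all these shares are at most $\frac n\ell$. The upper bound in SPC limits the share of $x$ in the union to $\frac n\ell$, and hence the total utility to $1+\frac{n^2}{\ell}$. Letting $\ell$ grow shows that $\alpha$-AFS requires $\alpha\geq n$.
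\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} only uses that shares are non-negative and sum to at most $1$, so leaving budget unspent does not help. It also covers resolute rules that elect at most $k$ candidates, by giving each winner a share of $\frac1k$. Suppose that such a rule elects, in the union of two districts, every candidate that it elects in both. Then there is an $n$-voter profile in which $\lfloor n/2\rfloor$ cohesive voters give the winners at most $k$ approvals in total. At least $\lfloor n/2\rfloor-k$ of them approve no winner. For every $k\geq3$ and large $n$, this violates justified representation \citep{ABCEFW17}.
\end{remark}

\section{Two Districts and Polynomially Many Candidates}

The elections in Theorem~\ref{thm:main} are far too large to occur, so one might hope that fair rules can avoid the paradox in elections of moderate size. Our second theorem gives a weaker bound with polynomially many voters and candidates and only two districts. It again applies to all rules, and its proof is in the appendix.

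\begin{theorem}\label{thm:two}
Let $q$ be a power of two, let $m\geq q^4+q^2$, and let $\alpha,\beta\geq1$ satisfy $\alpha\beta\leq q/32$. Every rule that satisfies $\alpha$-AFS on all profiles with $q^3$ voters and $m$ candidates has a $\beta$-paradox on $m$ candidates with two districts of $q^3$ voters each.
\end{theorem}

Taking $\beta=1$ and $q$ as large as possible shows that every rule satisfying LPC on $m$ candidates has an approximation ratio of $\Omega(m^{1/4})$ to AFS, and hence also to core. By Proposition~\ref{prop:ues}, the optimal ratio to AFS lies between $\Omega(m^{1/4})$ and $\sqrt m$.

\begin{remark}
For a rule with a constant approximation ratio to AFS, the theorem shows that merging two districts of $n=q^3$ voters can reduce a share by a factor of $\Omega(n^{1/3})$. Both of our theorems concern the ratio between shares. The affected shares may be small in absolute terms.
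\end{remark}

\section{Conclusion}

We asked whether an approximately fair distribution rule can ensure that no candidate does worse in a joint election than in all of its districts. With an unrestricted number of candidates, this requirement forces a linear approximation ratio to AFS and core. It also limits the total utility guaranteed to a cohesive group to that of approval voting plus $1$. Some restriction on when shares are protected, such as the one in RPC, is therefore necessary for the positive results of \citet{ALLSV24}, even if unanimity is given up.

Two questions remain open. First, what is the optimal ratio to AFS under LPC as a function of $m$? Our bounds place the exponent between $\frac14$ and $\frac12$. Second, suppose that we only forbid $\beta$-paradoxes with two districts, for a constant $\beta>1$. Theorem~\ref{thm:two} then excludes a ratio of $o(n^{1/3})$, but we do not know whether a sublinear ratio is possible.

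\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{ABCEFW17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48, 2017.

\bibitem[Aziz et~al.(2020)]{ABM20}
H.~Aziz, A.~Bogomolnaia, and H.~Moulin. Fair mixing: The case of dichotomous preferences. \emph{ACM Transactions on Economics and Computation}, 8, 2020.

\bibitem[Aziz et~al.(2024)]{ALLSV24}
H.~Aziz, P.~Lederer, X.~Lu, M.~Suzuki, and J.~Vollen. Approximately fair and population consistent budget division via simple payment schemes. arXiv:2412.02435, 2024.

\bibitem[Aziz et~al.(2026)]{ALV26}
H.~Aziz, P.~Lederer, and J.~Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.

\bibitem[Bogomolnaia et~al.(2005)]{BMS05}
A.~Bogomolnaia, H.~Moulin, and R.~Stong. Collective choice under dichotomous preferences. \emph{Journal of Economic Theory}, 122, 2005.

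\bibitem[Brandl et~al.(2016)]{BBS16}
F.~Brandl, F.~Brandt, and H.~G. Seedig. Consistent probabilistic social choice. \emph{Econometrica}, 84, 2016.

\bibitem[Brandl et~al.(2021)]{BBPS21}
F.~Brandl, F.~Brandt, D.~Peters, and C.~Stricker. Distribution rules under dichotomous preferences: Two out of three ain't bad. In \emph{Proceedings of ACM EC}, 2021.

\bibitem[Delemazure et~al.(2025)]{DFLLP25}
T.~Delemazure, R.~Freeman, J.~Lang, J.-F. Laslier, and D.~Peters. Reallocating wasted votes in proportional parliamentary elections with thresholds. arXiv:2503.17156, 2025.

\bibitem[Elkind et~al.(2023)]{EGLST23}
E.~Elkind, M.~Greger, P.~Lederer, W.~Suksompong, and N.~Teh. Settling the score: Portioning with cardinal preferences. arXiv:2307.15586, 2023.

\bibitem[Fishburn(1978)]{Fis78}
P.~C. Fishburn. Axioms for approval voting: Direct proof. \emph{Journal of Economic Theory}, 19, 1978.

\bibitem[Fishburn and Brams(1983)]{FB83}
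P.~C. Fishburn and S.~J. Brams. Paradoxes of preferential voting. \emph{Mathematics Magazine}, 56, 1983.

\bibitem[Graham and Rothschild(1971)]{GR71}
R.~L. Graham and B.~L. Rothschild. Ramsey's theorem for $n$-parameter sets. \emph{Transactions of the American Mathematical Society}, 159, 1971.

\bibitem[Lackner and Skowron(2021)]{LS21}
M.~Lackner and P.~Skowron. Consistent approval-based multi-winner rules. \emph{Journal of Economic Theory}, 192, 2021.

\bibitem[Michorzewski et~al.(2020)]{MPS20}
M.~Michorzewski, D.~Peters, and P.~Skowron. Price of fairness in budget division and probabilistic social choice. In \emph{Proceedings of AAAI}, 2020.

\bibitem[Naor and Stockmeyer(1995)]{NS95}
M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM Journal on Computing}, 24, 1995.

\bibitem[Smith(1973)]{Smi73}
J.~H. Smith. Aggregation of preferences with variable electorate. \emph{Econometrica}, 41, 1973.

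\bibitem[Wenger(1991)]{Wen91}
R.~Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. \emph{Journal of Combinatorial Theory, Series B}, 52, 1991.

\bibitem[Yao(1981)]{Yao81}
A.~C.-C. Yao. Should tables be sorted? \emph{Journal of the ACM}, 28, 1981.

\bibitem[Young(1975)]{You75}
H.~P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics}, 28, 1975.

\bibitem[Young and Levenglick(1978)]{YL78}
H.~P. Young and A.~Levenglick. A consistent extension of Condorcet's election principle. \emph{SIAM Journal on Applied Mathematics}, 35, 1978.

\end{thebibliography}

\appendix
\section{Omitted Proof From Section~5}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $f$ satisfy $\alpha$-AFS as in the statement, and note that $q\geq32$. We construct one election and, for each of $q^3$ candidates, a split into two districts in which the rule cannot tell this candidate from $q^2$ others.

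The \emph{points} are the elements of $\mathbb F_q^3$. The \emph{lines} are the sets $\{P+\tau(1,c,c^2)\colon\tau\in\mathbb F_q\}$ for $P\in\mathbb F_q^3$ and $c\in\mathbb F_q$. There are $q^3$ lines, each line has $q$ points, and each point lies on $q$ lines. Two points are \emph{neighbors} if they lie on a common line.

A point outside a line $x$ has at most one neighbor on $x$. Otherwise, three lines would form a triangle, and their directions would be distinct and linearly dependent. This is impossible because three distinct vectors $(1,c,c^2)$ form an invertible Vandermonde matrix.

A \emph{star} in a profile is a group of voters consisting of all supporters of one candidate, its \emph{center}, such that each member approves exactly $q-1$ further candidates and is their only supporter. We call these candidates the \emph{leaves} of the star.

Our election has one voter for each point, who approves the $q$ lines through it. In addition, it has $q^2$ stars of $q$ voters each, on new candidates. This uses $2q^3$ voters and $q^3+q^2+q^3(q-1)=q^4+q^2$ candidates. Any further candidates have no supporters.

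\medskip\noindent\textbf{Claim 1.} \emph{For every line $x$, the voters can be split into two districts of size $q^3$, each of which contains $q^2+1$ disjoint stars of $q/2$ voters, one of them with center $x$.}
\smallskip

Split the points of $x$ into halves $X_1$ and $X_2$. The first district gets $X_1$ and the neighbors of $X_2$ outside $x$. The second gets $X_2$ and the neighbors of $X_1$ outside $x$. These two sets are disjoint, and they have equal size because each point of $x$ has $(q-1)^2$ neighbors outside $x$. We split the remaining points evenly, and we split each of the $q^2$ stars evenly.

In the first district, the supporters of $x$ are exactly $X_1$. Any other line through a point of $X_1$ has all its remaining points in the second district. Hence $X_1$ is a star with center $x$ in the first district. The same holds for $X_2$ in the second, which proves the claim.

Fix such a split for each line. Now name the voters by a uniformly random bijection to $[2q^3]$, and independently name the candidates by a uniformly random bijection to $C$. Let $t=\frac{1}{4\alpha q^2}$.

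\medskip\noindent\textbf{Claim 2.} \emph{Each line $x$ gets a share of at least $t$ in both of its districts with probability greater than $\frac12$.}
\smallskip

Consider one district of $x$ with outcome $p$. Call one of its $q^2+1$ stars \emph{poor} if its center gets less than $t$. For each of these stars, $\alpha$-AFS gives
\[
\frac q2\cdot p(\text{center})+p(\text{leaves})\geq\frac{(q/2)^2}{\alpha q^3}=\frac{1}{4\alpha q}.
\]
So the leaves of a poor star together get more than $\frac{1}{8\alpha q}$. Different stars have disjoint leaves, and hence fewer than $8\alpha q$ stars are poor under every naming.

Any two of the stars are exchanged by an automorphism of the district. Composing the random naming with this automorphism changes neither its distribution nor the named district. All stars are therefore poor with the same probability, which is less than $\frac{8\alpha q}{q^2+1}<\frac14$. A union bound over the two districts proves the claim.

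By Claim~2, there is a naming under which more than $q^3/2$ lines get at least $t$ in both of their districts. In the whole election, one of these lines gets a share of less than
\[
\frac{2}{q^3}=\frac{8\alpha}{q}\cdot t<\frac t\beta.
\]
This line and its two districts form a $\beta$-paradox.
\end{proof}

\end{document}
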